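# The Impact Law of Barrier-Smoothed Contact and the Variance of Its First-Order Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier smoothing relaxes the complementarity condition of rigid contact with a central-path parameter $\mu$. It is commonly understood to reduce the variance of first-order policy gradients at the price of some bias. We ask what a barrier-smoothed simulator converges to when its step size $h$ is refined together with $\mu$. If $2(\mu/h)\log(1/h)\to c^2$, a body arriving at speed $V$ rebounds at speed $\min\{V,c\}$, although the unsmoothed simulator is perfectly inelastic. The speed $c$ is also a sharp threshold for the gradients. For $V<c$, they converge to those of an elastic bounce. For $V>c$, we find the exact asymptotics of their variance, which has order $\sqrt{\mu}/(h^{5/2}\log(1/h))$. For a ball thrown at a wall, smoothing therefore turns a gradient with zero variance into one whose variance diverges and increases with $\mu$. Adapting $\mu$ through a fixed function of the distance to the obstacle changes none of these conclusions. In contrast, we show that adapting it to the velocity realizes any smooth increasing impact law, with convergent gradients.

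## 1. Introduction

The First-Order Policy Gradient (FOPG) differentiates the return through the steps of a simulator. For tasks with contact, a standard device is to require that the contact impulse times the gap equal a small $\mu>0$ instead of zero (Howell et al., 2022; Pang et al., 2022). Zhang et al. (2023) analyze this device, which they call *Barrier Smoothing* (BS). They bound the FOPG variance through the stiffness of one step and conclude that a larger $\mu$ buys lower variance with higher bias. Their *Adaptive Barrier Smoothing* (ABS) balances the two by making $\mu$ large only near the obstacle.

That analysis keeps the step size $h$ fixed, and so leaves a basic question aside. With $\mu=0$, the simulator is perfectly inelastic. With the barrier force held fixed and $h\to0$, it integrates a conservative system, so it is perfectly elastic. *Which impact law does a barrier-smoothed simulator obey when both parameters are small, and what happens to its gradients?*

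We answer both parts for one frictionless contact. Let $V$ be the approach speed and let $c^2=\lim 2(\mu/h)\log(1/h)$. We first prove that the rebound speed is $\min\{V,c\}$ (Theorem 3.2). We then prove that the gradients converge when $V<c$ (Theorem 4.1). When $V>c$, we compute their variance, including the leading constant (Theorem 4.3). For a ball thrown at a wall, the variance diverges throughout the range

$$h^5\log^2(1/h)\ \ll\ \mu\ \le\ (1-\eta)\frac{V^2h}{2\log(1/h)},$$

for any fixed $\eta\in(0,1)$. Beyond the threshold $c=V$ the variance is small, but the gradient is that of an elastic ball.

These results hold for BS and for distance-based ABS alike. They also point to a different kind of adaptivity. A central-path parameter that depends on the velocity can reproduce a prescribed impact law together with its derivatives, without event detection (Corollary 5.1).

## 2. Background

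### 2.1. Softened Contact Dynamics

The state is $x=(q,v,y)$. Here $q>0$ is the gap, $v$ is the normal velocity, and $y\in\mathbb R^{n_y}$ collects everything else. It may contain tangential coordinates, time, policy parameters, policy noise and accumulated reward. One step is

$$
\begin{aligned}
v_{n+1}&=v_n+h\,a(x_n)+\lambda_n, & q_{n+1}&=q_n+h\,v_{n+1},\\
y_{n+1}&=y_n+h\,b(x_n), & \lambda_nq_{n+1}&=\mu\,g(x_n),\quad\lambda_n>0 .
\end{aligned}\tag{2.1}
$$

The acceleration $a$ includes the policy, and $\mu g(x)$ is the adaptive central-path parameter. This is the scheme (2.2), (3.1) of Zhang et al. (2023) for a constant inertia matrix and one flat obstacle, in inertia-orthonormal coordinates. Write $g_n=g(x_n)$, and let $z_n=q_n+hv_n+h^2a(x_n)$ be the predicted gap. Then

$$q_{n+1}=\tfrac12\Big(z_n+\sqrt{z_n^2+4h\mu g_n}\Big).\tag{2.2}$$

**Assumption 2.1** (Smooth Data). The functions $a,b,g$ are smooth and bounded on $\mathbb R^{2+n_y}$, and $g>0$. The functions $b$ and $g$ may also depend smoothly on $h\in[0,1]$. Limiting objects use their values at $h=0$.

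We call $g$ *distance-based* if $g_n=\gamma(z_n)$ for a fixed smooth bounded $\gamma>0$ with $\gamma(0)=1$. This covers BS, where $\gamma\equiv1$. It also covers the ABS profile $\gamma(z)=(1+100z^2)^{-4}$ in (C.2) of Zhang et al. (2023).

### 2.2. First-Order Gradient

Fix a horizon $T$ and a smooth return $R$, and let $N=\lfloor T/h\rfloor$. We write $\delta$ for the derivative along a fixed direction of $x_0$, such as a policy parameter or a throwing speed. The single-sample FOPG estimator is $\delta R(x_N)$.

### 2.3. The Small-Step Limit

The barrier exerts the force $\mu g/(hq)$. For this force to vanish away from the obstacle, we need $\mu/h\to0$. Throughout the paper,

$$h\to0,\qquad \kappa=\mu/h\to0,\qquad L=\log(1/h),\qquad \kappa L\to\omega\in[0,\infty].\tag{2.3}$$

The last condition always holds along a subsequence. Away from the obstacle, rollouts converge to solutions of the *free system* $\dot q=v$, $\dot v=a$, $\dot y=b$, whose flow we denote by $\varphi_t$. An *impact* is an arrival of a free trajectory at a state $(0,-V,y_*)$ with $V>0$.

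## 3. The Impact Law of Barrier Smoothing

**Definition 3.1** (Saturated Impact Law). Let $G_y(v)=\int_0^v u\,\mathrm du/g(0,u,y)$. The rebound speed $V^+\ge0$ is defined by

$$G_{y_*}(V^+)=\min\{G_{y_*}(-V),\ \omega\}.\tag{3.1}$$

The impact is *slow* if $G_{y_*}(-V)<\omega$ and *fast* if $G_{y_*}(-V)>\omega$. For $\omega>0$, the *hybrid system* follows the free flow and resets $-V$ to $V^+$ at impacts. A hybrid trajectory is *regular* on $[0,T]$ if it meets $\{q=0\}$ only in finitely many impacts, all at times in $(0,T)$.

All proofs are in Appendix A.

**Theorem 3.2** (Impact Law). *Let $x_0\to\bar x_0$ with $\bar q_0>0$. Suppose the free trajectory from $\bar x_0$ first meets $\{q=0\}$ in an impact at time $t_*$. Then the rollouts $t\mapsto x_{\lfloor t/h\rfloor}$ have pointwise convergent subsequences on an interval $[0,t_*+\Delta]$ with $\Delta>0$, and every limit $\bar x$ satisfies*

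$$\bar x(t_*+)=(0,V^+,y_*).$$

*If $\omega>0$ and the hybrid trajectory is regular on $[0,T]$, the rollouts converge to it at all times other than the impact times.*

For a distance-based parameter we have $G_y(v)=v^2/2$, so

$$V^+=\min\{V,c\},\qquad c=\sqrt{2\omega}.\tag{3.2}$$

The mechanism is as follows. The barrier potential $\kappa\log(1/q)$ is resolved only down to $q\approx h$, where it has stored the energy $\kappa L\approx\omega$. The implicit step destroys whatever kinetic energy remains at that point. The stored energy is then returned on the way out. In the limit, a ball dropped under gravity from any sufficient height bounces forever at speed $c$.

## 4. First-Order Policy Gradient through an Impact

### 4.1. Convergence for Slow Impacts

**Theorem 4.1** (Convergence of Sensitivities). *Let $\omega>0$ and $x_0\to\bar x_0$. Suppose the hybrid trajectory from $\bar x_0$ is regular on $[0,T]$ and all its impacts are slow. Then $\partial x_N/\partial x_0$ converges to the Jacobian of the hybrid flow at $\bar x_0$.*

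The limit includes the saltation terms that account for shifts of the impact times (Aizerman & Gantmakher, 1958). The convergence is locally uniform in the initial state. Hence the FOPG mean and variance converge to their hybrid values for any initial distribution supported on a compact set of such states.

### 4.2. Gradient Variance for Fast Impacts

We now take $g$ to be distance-based. Near the obstacle, the natural variables are $r=q/(h\sqrt\kappa)$ and $w=v/\sqrt\kappa$. In these variables one step is close to the parameter-free map

$$U(r,w)=\big(\Phi(r+w),\ \Phi(r+w)-r\big),\qquad \Phi(s)=\tfrac12\big(s+\sqrt{s^2+4}\big).$$

**Lemma 4.2** (Escape Energy). *Let $\mathcal H(r,w)=w^2/2-\log r$. The limit $\mathcal E=\lim_n\mathcal H\circ U^n$ exists in $C^1([\frac12,3]^2)$. Define*

$$\xi(s)=\Phi(-\Phi(s)),\qquad \psi(s)=U(\xi(s),\xi(s)),\qquad S=\mathcal E\circ\psi .$$

*Then $C_\star=\int_{\mathbb R}S'(s)^2\,\mathrm ds$ is finite and strictly positive.*

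The variable $s$ records where the impact falls on the time grid. The function $S$ describes how the rebound energy depends on it.

**Theorem 4.3** (Gradient Variance). *Let $g$ be distance-based and $\omega<\infty$. Assume that $\omega>0$ or $a\equiv0$. Fix $(v_0,y_0)$, and let $q_0$ have a continuous density on a compact interval $I\subset(0,\infty)$. Suppose that for every $q_0\in I$:*

1. *the free trajectory first meets $\{q=0\}$ in an impact at a time $t_*<T$, with $V>c$ and $\partial t_*/\partial q_0\ne0$;*
2. *if $c>0$, the hybrid trajectory has a positive gap on $(t_*,T]$.*

*Define*

$$P=\partial_vR\big(\varphi_{T-t_*}(0,v,y_*)\big)\big|_{v=c},\qquad K=C_\star\,\mathbb E\Big[\sqrt{V^2-c^2}\;P^2\,(\delta t_*)^2\Big].$$

*Then*

$$\sqrt{\operatorname{Var}\delta R(x_N)}=\left(\frac{(K+o(1))\sqrt\mu}{2h^{5/2}\log(1/h)}\right)^{1/2}+O(1).\tag{4.1}$$

*The same holds if the adaptive parameter is held fixed during differentiation, that is, if $\delta g_n$ is replaced by zero.*

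We have $K>0$ as soon as, with positive probability, the parameter moves the impact time and the return depends on the rebound. The variance comes from rare rollouts. With probability of order $\sqrt\kappa$, a predicted gap lands within $h\sqrt\kappa$ of the obstacle, and the gradient then has order $1/(h\sqrt L)$.

**Discussion on BS and ABS.** The profile $\gamma$ appears in neither (3.2) nor (4.1). To leading order, ABS and BS thus have the same impact law and the same variance. Theorems 4.4 and 4.5 of Zhang et al. (2023) give upper bounds on the variance and stiffness, so (4.1) does not contradict them. It does show that the decrease of variance with $\mu$ that they suggest can be reversed.

## 5. Velocity-Aware Barrier Smoothing

For a distance-based parameter, every slow impact is elastic. The general law (3.1) leaves more freedom.

**Corollary 5.1** (Prescribed Impact Laws). *Let $\Gamma$ be smooth near $[V_1,V_2]\subset(0,\infty)$, with $\Gamma>0$ and $\Gamma'>0$. There is a smooth function $g=g(v)$, bounded between positive constants, with the following property. Let $\mu=V_2^2h/\log(1/h)$. Consider any regular trajectory of the system with impact law $V^+=\Gamma(V)$ whose approach speeds lie in $[V_1,V_2]$. Then $x_N$ and $\partial x_N/\partial x_0$ converge to its final state and its Jacobian.*

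The construction takes $g=1$ for $v\le0$ and

$$g(\Gamma(V))=\Gamma(V)\Gamma'(V)/V .$$

For Newton's law with coefficient of restitution $e>0$, the parameter is $\mu$ during approach and $e^2\mu$ during separation, with a smooth transition at low speed. Here the gradient must be propagated through $g$.

## 6. Related Work

**Smoothed Contact.** Central-path smoothing is used in Dojo (Howell et al., 2022), in planning through contact (Pang et al., 2022), and in recent contact sensitivities (Kim et al., 2026). Shu et al. (2026) survey the area. Our model and question come from Zhang et al. (2023). Suh et al. (2022) explain how large gradients on rare events inflate the variance of first-order estimators. Theorem 4.3 identifies such an event that smoothing itself creates, and evaluates its contribution.

**Sensitivities of Discretized Nonsmooth Systems.** The closest theory is that of Stewart & Anitescu (2010) for discontinuous differential equations. They show that differentiating the discretization can leave errors of order one, and that smoothing restores convergence when the step resolves the smoothing layer. Nurkanović et al. (2020) study this effect for relaxed complementarity formulations. For impacts, Hu et al. (2020) and Paulus et al. (2025) observe gradient errors tied to the time grid, and the latter reduce them by adaptive integration. You et al. (2026) compute the rebound of a particle from a barrier under several integrators in the large-step limit. To our knowledge, the law (3.2), the sharp threshold between Theorems 4.1 and 4.3, and the asymptotics (4.1) are new.

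**Impact Laws as Limits.** At $\mu=0$, (2.1) is a frictionless instance of the scheme of Stewart & Trinkle (1996). Castro et al. (2023) discuss barriers as compliant contact models. Producing restitution with a velocity-dependent force is a classical idea (Hunt & Crossley, 1975; Paoli & Schatzman, 1993), and Vouga et al. (2010) weaken a penalty force during decompression. Corollary 5.1 adds the convergence of the discrete derivatives, for a general increasing law. The depth variable $\kappa\log(1/q)$ follows Maury's (2007) treatment of vanishing lubrication forces. Lefebvre (2009) truncates that variable to model roughness, whereas here the time step supplies the truncation.

## 7. Example: A Ball Thrown at a Wall

Take $a\equiv0$, $v_0=-V$ and $R(x)=q$. Let $q_0$ be uniform on a compact subinterval of $(0,VT)$, and differentiate with respect to $V$. With $\mu=0$ the ball stops at the wall, so the gradient is identically zero for small $h$.

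For $\mu>0$ we have $P=T-q_0/V$ and $\delta t_*=-q_0/V^2$, so $K>0$. Our theorems give the following regimes for every distance-based parameter.

| Central-path parameter | Limiting rebound speed | FOPG variance |
|---|---|---|
| $\mu=O(h^5L^2)$ | $0$ | bounded |
| $h^5L^2\ll\mu\ll h/L$ | $0$ | $\sim K\sqrt\mu/(2h^{5/2}L)\to\infty$ |
| $\mu\sim c^2h/(2L)$, $0<c<V$ | $c$ | of order $h^{-2}L^{-3/2}$ |
| $c>V$, $\mu\ll h$ | $V$ | tends to $0$ |

In the second row, the trajectories converge to the exact inelastic ones while the gradient variance diverges. In the last row, $q_N\to VT-q_0$, so the gradient tends to $T$ instead of $0$.

## 8. Conclusion

The quantity $(\mu/h)\log(1/h)$ determines both the physics and the gradients of a barrier-smoothed impact. Slow impacts have convergent gradients. Fast impacts saturate, and their gradient variance follows (4.1).

These results are asymptotic, and we report no experiments. When $\omega>0$, the force at a distance vanishes at best like $1/\log(1/h)$, so the limits may be approached slowly. We do not treat friction, simultaneous contacts, profiles $\gamma$ that shrink with $h$, or smoothing of the backward pass alone. For gradients, the threshold $V=c$, repeated impacts after a fast one, and the case $\omega=0$ with $a\not\equiv0$ remain open.

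## A. Proofs

We work along an arbitrary sequence $x_0\to\bar x_0$, so all estimates are locally uniform in the initial state. Where the gap is bounded below, (2.1) is Euler's method for a vector field within $O(\kappa+h)$ of the free one in $C^1$. States and sensitivities therefore converge there.

Near an impact we use a small $\Delta>0$ and the *window* $n_0\le n\le(t_*+\Delta)/h$, where $n_0=\lfloor(t_*-\Delta)/h\rfloor$. Constants $C$ do not depend on $h$ or $n$. In A.1 and Lemma A.3 they also do not depend on $\Delta$. The symbol $o(1)$ refers to $h\to0$ with $\Delta$ fixed.

### A.1. Proof of Theorem 3.2

*Proof.* Write $G=G_{y_*}$. Write $A\lessapprox B$ if $A\le B+C\Delta+o(1)$, and $A\approx B$ if this holds in both directions. Put

$$E_n=G(v_n)+\kappa\log(1/q_n),$$

so that $E_{n_0}\approx G(-V)$. Call an index $n$ *outer* if $q_n\ge hL$, and *inner* otherwise.

**Step 1: total impulse.** Since $g$ is bounded, there is $v_{\max}\ge1$ with $G(\pm v_{\max})>G(-V)+1$. For now, end the window at the first index with $|v_n|>v_{\max}$, if there is one.

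We always have $v_{n+1}\ge v_n-Ch$. If $v_{n+1}\ge1$, then $q_{n+1}\ge h$ and so $\lambda_n\le C\kappa$. Hence $|v_n|\le v_{\max}+o(1)$ in the window, including at its last index. It follows that $q_n\approx0$, $y_n\approx y_*$, and

$$\textstyle\sum_n\lambda_n\le C.\tag{A.1}$$

**Step 2: outer steps.** If $n+1$ is outer, then $\lambda_n\le C\kappa/L$ and $h|v_{n+1}|/q_{n+1}\le C/L$. Taylor's theorem gives

$$G(v_{n+1})-G(v_n)=\frac{v_{n+1}\lambda_n}{g(0,v_{n+1},y_*)}+O(h+\lambda_n^2),\qquad
\kappa\log\frac{q_{n+1}}{q_n}=\frac{v_{n+1}\lambda_n}{g_n}\big(1+O(1/L)\big).$$

Thus $|E_{n+1}-E_n|\le Ch+(C\Delta+o(1))\lambda_n$. By (A.1), $E_n\approx E_{n'}$ whenever $n$ and $n'$ lie in the same run of consecutive outer indices.

**Step 3: inner steps.** Suppose there is a first inner index $j$. Then $q_{j-1}\in[hL,2hL]$, and Step 2 gives

$$G(-V)\approx G(v_{j-1})+\kappa L(1+o(1)).\tag{A.2}$$

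For small $h$ this is possible only if $\omega<\infty$. In that case $\omega\lessapprox G(-V)$ and $\kappa\log L\to0$.

We claim that $v_n\le o(1)$ at all inner indices. Suppose instead that $v_n>2\eta$ for a fixed $\eta>0$. Let $i<n$ be the last index with $v_i\le\eta$. Then $q_{i+l}\ge l\eta h$ for $1\le l\le n-i$, so $n-i\le L/\eta$. This gives the contradiction

$$\eta<v_n-v_i\le\sum_{1\le l\le L/\eta}\Big(Ch+\frac{C\kappa}{l\eta}\Big)\to0 .$$

Now let $n$ be inner and $n+1$ outer. Then $0<v_{n+1}\le v_n+o(1)\le o(1)$ and $q_{n+1}\in[hL,2hL]$. Hence $E_{n+1}=\omega+o(1)$. By Step 2, every outer index $n>j$ satisfies

$$E_n\approx\min\{G(-V),\omega\}.\tag{A.3}$$

**Step 4: the window does not end early.** At outer indices, $G(v_n)\le E_n\lessapprox G(-V)$. At inner indices, $-V\lessapprox v_n\le o(1)$. For small $\Delta$ and $h$, both imply $|v_n|<v_{\max}$.

**Step 5: the limit.** Fix $t\in(t_*,t_*+\Delta)$, and let $n=\lfloor t/h\rfloor$. Suppose that all indices up to $n$ are outer. The gap at time $t_*$ tends to zero and $q_n>0$, so some $i\le n$ in the window has $v_i\ge-o(1)$. Velocity increments are $o(1)$ and $v_{n_0}<0$, so some such $i$ has $v_i=o(1)$. At that index,

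$$G(-V)\approx E_i\le\kappa L+o(1).$$

Since $E_n\approx G(-V)$, (A.3) holds in this case too.

By (A.1), the rollouts have uniformly bounded variation. Helly's theorem provides pointwise limits $\bar x$. Each has $\bar q(t_*)=0$ and $\bar q\ge0$, and hence $\bar v(t_*+)\ge0$.

Let $\omega>0$, so that $\kappa^2\ge hL$ for small $h$. By (A.1), the time spent in $\{q<\kappa^2\}$ is $O(\kappa)$. At all other times the index is outer and $\kappa\log(1/q_n)=o(1)$. Thus (A.3) gives

$$|G(\bar v(t))-\min\{G(-V),\omega\}|\le C\Delta\quad\text{for almost every } t\in(t_*,t_*+\Delta).$$

Letting $\Delta\to0$ yields $\bar v(t_*+)=V^+$.

Let $\omega=0$. At time $t$, either the index is outer and $G(v_n)\lessapprox0$, or it is inner and $v_n\le o(1)$. Hence $\bar v(t_*+)=0=V^+$.

Finally, if $\omega>0$ then $V^+>0$. Every limit then leaves the obstacle and follows the free flow, so the limit is unique. Induction over the impacts proves the last assertion. □

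We record two consequences of this proof.

**Lemma A.1.** *The following hold for small $\Delta$ and $h$.*

(i) *If $G(-V)<(1-\sigma)\omega$ with $\sigma\in(0,1)$, then $q_n\ge h^{1-\sigma}$ and $\sum_nh/q_n\le CL$ in the window.*

(ii) *Let $g$ be distance-based, $V>c$ and $V_*=\sqrt{V^2-c^2}$. Then the first inner index $j$ exists, $jh\to t_*$ and $v_{j-1}\to-V_*$. Moreover $v_n\le-V_*/2$ for $n_0\le n<j$.*

*Proof.* (i) By (A.2) there is no inner index. Hence $\kappa\log(1/q_n)\le E_n\approx G(-V)$, which gives the first bound. The second follows from (A.1) and $1/\kappa\le CL$.

(ii) Without an inner index, Step 5 would give $V^2/2\lessapprox\omega$, which is false. For $n<j$, Step 2 gives $V_*^2\lessapprox v_n^2$. The velocity increments are $o(1)$, so $v_n$ stays negative. Since $j$ does not depend on $\Delta$, the limits follow from (A.2) as $\Delta\to0$. □

### A.2. Proof of Theorem 4.1

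We use the standard construction of modified equations (Hairer et al., 2006, Section IX.1).

**Lemma A.2** (Modified Equation). *Let $\Psi_\eta(X)=X+\eta\Lambda(X,\eta)$, where $\Lambda$ is smooth in $X$, $\eta$ and any further parameters. For each $k$ there is a unique field $\sum_{i<k}\eta^iF_i$ whose time-$\eta$ flow has the same Taylor polynomial of degree $k$ in $\eta$ as $\Psi_\eta$. The $F_i$ are smooth, and $F_0=\Lambda(\cdot,0)$. By Taylor's theorem, the two maps differ by $O(\eta^{k+1})$ in $C^1$, uniformly on compact sets of states and parameters.*

*Proof of Theorem 4.1.* By the chain rule it suffices to treat one impact, with any number of steps $N$ such that $Nh\to T$. Choose $\sigma$ as in Lemma A.1(i). Since $1/\kappa\le CL$, the quantity $h^\sigma$ is smaller than every power of $\kappa$.

**Step 1: a modified field.** Let $f$ be the step map. Treat $\kappa$, and the value of $h$ inside $b$ and $g$, as parameters. Let $F$ be the modified field of order $k$ on $\{q>0\}$, and let $\tilde\varphi_t$ be its flow.

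Near a point with gap $\hat q$, put $Q=q/\hat q$ and $\eta=h/\hat q$. The step becomes

$$v'=v+\eta(\hat qa+\kappa g/Q'),\qquad Q'=Q+\eta v',\qquad y'=y+\eta\hat qb,$$

with $a,b,g$ evaluated at $(\hat qQ,v,y)$. For $Q\in[\frac12,2]$ and small $\eta$, this map is smooth in all variables and parameters, including at $\hat q=0$ and $\kappa=0$. By uniqueness in Lemma A.2, its modified field is the rescaled $F$.

We use the coordinates $X=(\log q,v,y)$. For bounded $(q,v,y)$ with $q\ge h^{1-\sigma}/2$, we obtain

$$qF=(v,\ \kappa g+qa,\ qb)+O(h^\sigma),\qquad f-\tilde\varphi_h=O(h^{\sigma k}),\tag{A.4}$$

both in $C^1$. We also have $\|Df\|\le1+Ch/q$ and $\|D^2f\|\le C$. These last two constants do not depend on $k$.

**Step 2: the modified flow converges in $C^1$.** Fix a small $q_\circ>0$ such that $|v|$ is bounded below on the two free arcs in $\{q\le q_\circ\}$ adjacent to the impact. For $\kappa^3\le q\le q_\circ$, use $q$ as the independent variable. By (A.4),

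$$\frac{\mathrm d(t,v,y)}{\mathrm dq}=\frac{(1,a,b)}{v}+O(\kappa/q),$$

in $C^1$ with respect to $(v,y)$. The error has integral $O(\kappa\log(1/\kappa))\to0$. By Gronwall's inequality, the transition maps between $\{q=q_\circ\}$ and $\{q=\kappa^3\}$ converge in $C^1$ to the free transition maps between $\{q=q_\circ\}$ and $\{q=0\}$.

For $h^{1-\sigma}\le q\le\kappa^3$ the velocity is increasing, and we use it as the independent variable. Put $p=\kappa\log(\kappa^3/q)$. Since $\partial_p=-\kappa^{-1}\partial_{\log q}$ and $q/\kappa^2\le\kappa$, (A.4) gives

$$\frac{\mathrm dp}{\mathrm dv}=-\frac{v}{g(0,v,y)}+O(\kappa),\qquad\frac{\mathrm d(t,y)}{\mathrm dv}=O(\kappa),$$

in $C^1$ with respect to $(p,y)$.

In the limiting system, $(t,y)$ is constant and $p=G_y(-V)-G_y(v)$. The maximum of $p$ is below $(1-\sigma)\omega$, so the solution stays in $\{q\ge h^{1-\sigma}\}$. It returns transversally to $p=0$ at $v=V^+$. The return map therefore converges in $C^1$ to the reset (3.1). Composing these maps, we see that $\tilde\varphi_{Nh}$ converges to the hybrid flow in $C^1$ near $\bar x_0$.

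**Step 3: comparison with the rollout.** By Lemma A.1(i),

$$\textstyle\prod_{n<N}(1+Ch/q_n)\le h^{-C_1},$$

with $C_1$ independent of $k$. Let $\tilde X_n=\tilde\varphi_{nh}(X_0)$ and $u_n=|X_n-\tilde X_n|$. As long as $u_n\le\frac12$, (A.4) gives

$$u_{n+1}\le(1+Ch/q_n)u_n+C_kh^{\sigma k}.$$

For large $k$, induction yields $u_n\le C_kh^{\sigma k-C_1-1}$. The difference $Df(X_n)-D\tilde\varphi_h(\tilde X_n)$ obeys a bound of the same form, and in particular has norm at most $h$. Telescoping the two products of Jacobians gives

$$\|Df^N(X_0)-D\tilde\varphi_{Nh}(X_0)\|\le C_kh^{\sigma k-2C_1-2}.$$

This tends to zero for large $k$. The initial and final gaps are bounded below, so the conclusion carries over to the original coordinates. □

### A.3. Proof of Lemma 4.2

We begin with two identities that are also used in A.4. Consider a step

$$v'=v+h\rho+h\kappa/q',\qquad q'=q+hv'.$$

Let $H=v^2/2-\kappa\log q$ and $e=\delta H=v\,\delta v-\kappa\,\delta q/q$. With $\chi(\beta)=-\beta-\log(1-\beta)$, direct expansion gives

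$$H'-H=h\rho v+\tfrac12h^2\rho^2-\frac{h^2\kappa^2}{2q'^2}-\kappa\chi\Big(\frac{hv'}{q'}\Big).\tag{A.5}$$

Differentiating, we obtain

$$e'-e=h\rho\,\delta v+h(v+h\rho)\,\delta\rho+\frac{h^2\kappa^2\delta q'}{q'^3}-\frac{\kappa h^2v'}{qq'}\Big(\delta v'-\frac{v'\delta q'}{q'}\Big).\tag{A.6}$$

The map $U$ is the case $h=\kappa=1$, $\rho=0$.

*Proof of Lemma 4.2.* **Convergence.** Let $(r_n,w_n)$ be an orbit of $U$ that starts in $[\frac12,3]^2$. Then

$$r_n\ge(n+1)/4,\qquad 1/4\le w_n\le C\log(n+2).\tag{A.7}$$

Put $\vartheta_n=\log^2(n+2)/(n+1)^2$. Since $r_{n+1}/r_n$ is bounded, (A.5) gives $|\mathcal H_{n+1}-\mathcal H_n|\le C\vartheta_n$. Hence $\mathcal H_n$ converges uniformly. It follows that $w_n^2=2\log r_n+O(1)$, so uniformly in the starting point,

$$w_n\sim\sqrt{2\log n},\qquad r_n\sim n\sqrt{2\log n}.\tag{A.8}$$

For a tangent orbit, let $\tilde e_n=w_n\delta w_n-\delta r_n/r_n$. Let $M_n$ be the maximum of $|\tilde e_i|$ and $|\delta r_i|/(i+1)$ over $i\le n$. Then

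$$|\delta w_n|\le5M_n/w_n,\qquad|\delta r_{n+1}|\le|\delta r_n|+|\delta w_n|.$$

Thus $|\delta r_{n+1}|\le(n+2)M_n$ once $w_n\ge10$, which happens after boundedly many steps. Also, (A.6) gives $|\tilde e_{n+1}-\tilde e_n|\le C\vartheta_nM_n$. Since $\sum\vartheta_n<\infty$, we get $M_n\le CM_0$, and $\tilde e_n$ converges uniformly. This proves convergence in $C^1$.

**Finiteness.** We have $\xi(s)\in(0,1)$ and $|\xi'(s)|\le C/(1+s^2)$. Moreover

$$U(\xi,\xi)=\big(\xi+\sqrt{1+\xi^2},\ \sqrt{1+\xi^2}\big)\in(\tfrac12,3)^2 .$$

Hence $|\psi'(s)|+|S'(s)|\le C/(1+s^2)$, and $C_\star<\infty$.

**Positivity.** Suppose $C_\star=0$. The function $\xi$ maps $\mathbb R$ onto $(0,1)$, so $\mathcal E(U(\xi,\xi))$ is constant for $\xi\in[0,1]$. Differentiating at $\xi=0$ shows that $D\mathcal E(1,1)$ annihilates $(1,0)$. Near $\xi=1$ we have $\mathcal E(U(\xi,\xi))=\mathcal E(\xi,\xi)$, so it also annihilates $(1,1)$. Therefore $D\mathcal E(1,1)=0$.

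Every tangent orbit over $(1,1)$ then has $\tilde e_n\to0$, and hence $\tilde e_n=O(n^{-1}\log^2n)$. Using $\delta w_n=(\tilde e_n+\delta r_n/r_n)/w_n$ and (A.8), we get for large $n$

$$|\delta r_{n+1}|\le\Big(1+\frac1{4n}\Big)|\delta r_n|+\frac{C\log^2n}{n}.$$

It follows that $\delta r_n=O(n^{1/4})$ and $\delta w_n=O(n^{-3/4})$. Thus $\det DU^n(1,1)\to0$. But this determinant equals $\prod_{i=1}^nr_i^2/(1+r_i^2)$, which has a positive limit by (A.7). This is a contradiction. □

### A.4. Proof of Theorem 4.3

We follow the sensitivity through the approach, the four steps at the obstacle, and the departure. We then average over the position of the impact on the time grid.

Let $\varepsilon=h\sqrt\kappa$ and $V_*=\sqrt{V^2-c^2}$. The identities (A.5) and (A.6) apply to (2.1) with

$$\rho_n=a(x_n)+\kappa(g_n-1)/q_{n+1}.$$

Differentiate $q_{n+1}-z_n=\varepsilon^2g_n/q_{n+1}$. Since $\varepsilon^2/q_{n+1}=h\lambda_n/g_n=O(h)$, we obtain

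$$\delta q_{n+1}=(1+O(h))\frac{q_{n+1}^2}{q_{n+1}^2+\varepsilon^2g_n}\,\delta z_n.\tag{A.9}$$

If $z_n>0$, then $|g_n-1|\le Cz_n\le Cq_{n+1}$, and so

$$|\rho_n-a(x_n)|\le C\kappa,\qquad|\delta\rho_n-\delta a(x_n)|\le C\kappa|\delta z_n|/q_{n+1}.\tag{A.10}$$

The only property of $\delta g_n$ used in Lemmas A.3–A.5 is $|\delta g_n|\le C|\delta z_n|$. They therefore cover both conventions for differentiation.

**Lemma A.3** (Approach). *Let $m$ be the first index with $z_m\le hV_*/2$. Then $mh\to t_*$, $y_m\to y_*$, $v_m\to-V_*$ and $z_{m-1}-z_m\sim hV_*$. Moreover $\delta y_m=O(1)$ and $h\,\delta v_m=o(1)$. Each of $\delta q_m$, $\delta z_m$ and $\delta z_{m-1}$ equals $V_*\delta t_*+o(1)$.*

*Proof.* Take $j$ from Lemma A.1(ii). Then $m\ge j$, and the gaps up to index $m$ exceed $hV_*/2$. While $v\le-V_*/2$, they decrease by at least $hV_*/2$ per step. Starting from $q_j<hL$, this allows $O(L)$ steps, with total impulse $O(\kappa\log L)=o(1)$. The velocity therefore remains $-V_*+o(1)$ from $j$ to $m$. This proves the assertions about the state. It also gives

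$$v_n\le-V_*/2,\qquad q_n\ge(m-n+1)hV_*/2\qquad(n_0\le n\le m).$$

Put $\tau_n=\delta q_n/v_n$ and $d_n=1+\kappa/q_n+\sqrt\kappa\,h/q_n^2$. Then $hd_n=o(1)$ and $d_n\le C/q_n$. Since $\kappa L\le C$, we also have $\sum hd_n\le C$. Define

$$M_n=\max_{n_0\le i\le n}\max\Big\{|\tau_i|,\ |\delta y_i|,\ \frac{|e_i|}{1+\sqrt\kappa\,h/q_i^2}\Big\}.$$

By the definition of $e_n$, we have $|\delta v_n|\le Cd_nM_n$. Hence $\delta z_n=\delta q_n+o(M_n)$.

For $n<m$ we have $z_n>0$ and $q_{n+1}\le q_n\le Cq_{n+1}$. So (A.9) and (A.10) give

$$|\delta q_{n+1}|\le CM_n,\qquad|\delta\rho_n|+|\delta v_{n+1}|\le Cd_nM_n .$$

By (A.6) and (2.1),

$$|e_{n+1}-e_n|\le C(hd_n+\kappa h^2/q_n^3)M_n,\qquad|\delta y_{n+1}-\delta y_n|\le Chd_nM_n .$$

Substituting $\delta q_n=\delta q_{n+1}-h\,\delta v_{n+1}$ gives an exact identity and a bound:

$$\tau_{n+1}-\tau_n=\frac{h(e_{n+1}-\rho_n\delta q_{n+1})}{v_nv_{n+1}},\qquad|\tau_{n+1}-\tau_n|\le Ch\Big(1+\frac{\sqrt\kappa\,h}{q_n^2}\Big)M_n.\tag{A.11}$$

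We sum these increments and use $\sum_{n_0\le i<n}h^2/q_i^3\le Ch/q_n^2$. This yields

$$M_n\le CM_{n_0}+C\sum_{n_0\le i<n}hd_iM_i+C\sqrt\kappa\,M_n .$$

Absorbing the last term and applying Gronwall's inequality gives $M_m\le CM_{n_0}\le C$. Then (A.11) gives $|\tau_n-\tau_{n_0}|\le C(\Delta+\sqrt\kappa)$ for $n_0\le n\le m$.

Convergence to the free sensitivities gives $\tau_{n_0}=-\delta t_*+O(\Delta)+o(1)$. Letting $\Delta\to0$, we find that $\tau_{m-1}$ and $\tau_m$ tend to $-\delta t_*$. The remaining assertions follow. □

**Lemma A.4** (Four Steps at the Obstacle). *Let $s=z_m/\varepsilon$. Then $(r_{m+4},w_{m+4})=\psi(s)+o(1)$, $\delta y_{m+4}=O(1)$, and*

$$\varepsilon\,(\delta r_{m+4},\delta w_{m+4})=V_*\,\delta t_*\,\psi'(s)+\frac{o(1)}{1+s^2}+O(\kappa).$$

*Proof.* Put $W=V_*/\sqrt\kappa$ and $s_n=z_n/\varepsilon$. By Lemma A.3, $|s|\le(\frac12+o(1))W$ and $r_m=s+(1+o(1))W$. Since $\omega>0$ or $a\equiv0$, we have $h|a|/\sqrt\kappa\le Ch\sqrt L$.

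During these four steps $z_n=O(h)$, so $g_n=1+O(h)$. Hence

$$r_{n+1}=\Phi(s_n)+O(h),\qquad s_n=2r_n-r_{n-1}+o(1).$$

We obtain in turn

$$s_{m+1}=\sqrt{s^2+4}-(1+o(1))W\le-W/3,\qquad r_{m+2}=o(1),$$

$$s_{m+2}=-\Phi(s)+o(1),\qquad r_{m+3}=\xi(s)+o(1),\qquad s_{m+3}=2\xi(s)+o(1).$$

This proves the first assertion.

Since $\Phi'=\Phi^2/(1+\Phi^2)$, (2.2) and (A.9) give

$$\delta q_{n+1}=(1+O(h))\Phi'(s_n)\,\delta z_n,\qquad\delta z_n=2\delta q_n-\delta q_{n-1}+h^2\delta a(x_n).$$

Thus $\delta q_n$, $h\,\delta v_n$ and $\delta y_n$ stay bounded over the four steps. The term $h^2\delta a$ is $O(h)=O(\kappa)$ if $\omega>0$, and it vanishes if $a\equiv0$.

We have $\Phi'(s_{m+1})=O(W^{-2})$, so $\delta q_{m+2}=O(\kappa)$. Since $\log\Phi'$ is Lipschitz,

$$\delta q_{m+3}=(1+o(1))\,\xi'(s)\,\delta z_m+O(\kappa),\qquad\delta q_{m+4}=(2+o(1))\,\Phi'(2\xi(s))\,\delta q_{m+3}+O(\kappa).$$

Finally, $\varepsilon(\delta r_{m+4},\delta w_{m+4})=(\delta q_{m+4},\ \delta q_{m+4}-\delta q_{m+3})$. The claim follows from Lemma A.3 and $|\xi'(s)|\le C/(1+s^2)$. □

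**Lemma A.5** (Departure). *Renumber the steps so that $m+4$ becomes $0$, and continue to write $x_N$ for the final state. With $\nu=\sqrt{\kappa/(2L)}$,*

$$\delta R(x_N)=\nu P\,D\mathcal E(r_0,w_0)(\delta r_0,\delta w_0)+o(\nu)\big(|\delta r_0|+|\delta w_0|\big)+O(|\delta y_0|).$$

*Proof.* Let $n_1=\lfloor1/(hL^3)\rfloor$ and $t_1=n_1h$.

**Steps up to $n_1$.** The scaled dynamics are

$$w_{n+1}=w_n+\tilde\rho_n+1/r_{n+1},\qquad r_{n+1}=r_n+w_{n+1},\qquad\tilde\rho_n=h\rho_n/\sqrt\kappa .$$

Impulses are positive and $n_1h\sqrt L\to0$, so $w_n\ge1/4$ and $z_n>0$. By (A.10), $|\tilde\rho_n|\le Ch\sqrt L$. Hence (A.7) holds.

By (A.5), the increments of $\mathcal H_n$ are $O(\vartheta_n+hL^{3/2})$. The extra term sums to $O(L^{-3/2})$. So (A.8) also holds, uniformly for $n\le n_1$. In particular,

$$w_{n_1}\sim\sqrt{2L},\qquad r_{n_1}\sim n_1\sqrt{2L}.$$

Define $M_n$ as in A.3, with $|\delta y_i|$ included in the maximum. Then $|\delta w_n|\le5M_n/w_n$ and $|\delta q_n|+|\delta v_n|\le C\sqrt\kappa M_n$. By (A.10), $|\delta\tilde\rho_n|\le Ch\sqrt L\,M_n$. The linearized step and (A.6) give

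$$|\delta r_{n+1}|\le|\delta r_n|+|\delta w_n|+|\delta\tilde\rho_n|,$$

$$|\tilde e_{n+1}-\tilde e_n|+|\delta y_{n+1}-\delta y_n|\le C(\vartheta_n+hL^{3/2})M_n .$$

The first right-hand side is at most $(n+2)M_n$ once $w_n\ge10$. As in A.3, we conclude that $M_n\le CM_0$.

For each fixed $n$, the orbit and its tangent differ from those of $U$ by $o(1)$ and $o(M_0)$, respectively. The increments of $\tilde e$ after step $n$ sum to at most $CM_0(\sum_{i\ge n}\vartheta_i+o(1))$. Letting $h\to0$ and then $n\to\infty$, we get

$$\tilde e_{n_1}=D\mathcal E(r_0,w_0)(\delta r_0,\delta w_0)+o(M_0).$$

Since $\delta w=(\tilde e+\delta r/r)/w$, the original variables satisfy

$$\delta v_{n_1}=\nu\big(\tilde e_{n_1}+o(M_0)\big),\qquad|\delta q_{n_1}|\le Ct_1\sqrt\kappa M_0,\qquad|\delta y_{n_1}|\le C|\delta y_0|+Ct_1\sqrt\kappa M_0.\tag{A.12}$$

Note that $t_1\sqrt\kappa=o(\nu)$.

**Steps after $n_1$.** Write $t=nh$. We claim that $q_n\ge\sqrt{\kappa L}\,t/C$. If $a\equiv0$, this holds because the velocity increases. If $\omega>0$, it holds for small $t$ because $v_n\ge c-Ct-o(1)$. For the remaining times it follows from Theorem 3.2 and the second hypothesis of Theorem 4.3.

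Consequently $\sum_{n\ge n_1}\lambda_n\le C\sqrt{\kappa/L}\,\log L\to0$. The states therefore converge uniformly to the free trajectory from $(0,c,y_*)$.

Let $B=\max_{n\ge n_1}|\delta x_n|$. Then $|\delta z_n|\le|\delta q_{n_1}|+CtB$. By (A.9), $|\delta\lambda_n|\le Ch\kappa|\delta z_n|/q_{n+1}^2$. Hence

$$\sum_{n\ge n_1}|\delta\lambda_n|\le\frac{C|\delta q_{n_1}|}{Lt_1}+\frac{CB\log L}{L}=o(\nu M_0)+o(B).$$

The tangent dynamics are the free Euler tangent dynamics with the forcing $(h\,\delta\lambda_n,\delta\lambda_n,0)$. Gronwall's inequality first gives $B\le C|\delta x_{n_1}|+o(\nu M_0)$, and then

$$\delta x_N=\big(D\varphi_{T-t_*}(0,c,y_*)+o(1)\big)\delta x_{n_1}+o(\nu M_0).$$

To finish, insert (A.12), apply $DR$, and use $M_0\le C(|\delta r_0|+|\delta w_0|+|\delta y_0|)$. □

*Proof of Theorem 4.3.* We return to the original numbering. Since $\nu/\varepsilon=1/(h\sqrt{2L})$, Lemmas A.4 and A.5 give, uniformly on $I$,

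$$\delta R(x_N)=\frac{Y}{h\sqrt{2L}}+O(1),\qquad Y=PV_*\,\delta t_*\,S'(s)+\frac{o(1)}{1+s^2}+O(\kappa).\tag{A.13}$$

It remains to find the distribution of $s$. Write $t_*'=\partial t_*/\partial q_0$ and $\ell=hV_*/2$. Define the interpolated crossing time

$$\Theta(q_0)=hm-h\,\frac{\ell-z_m}{z_{m-1}-z_m}.$$

The fraction lies in $[0,1)$, so $m=\lceil\Theta/h\rceil$.

Apply Lemma A.3 to the true derivative in $q_0$. It shows that the points where $z_m=\ell$ are isolated. The index $m$ can change only at these points. Since $z_{m+1}<0$, it changes by one, and $\Theta$ is continuous there. At all other points, differentiation and Lemma A.3 give $\Theta'=t_*'+o(1)$.

Thus $\Theta$ is strictly monotone, and the sets $I_k=\{q_0:m=k\}$ are intervals. Apart from the first and the last, they have length $(1+o(1))h/|t_*'|$. On each of these, $s$ moves monotonically between $-(\frac12+o(1))W$ and $(\frac12+o(1))W$. Its derivative is $(V_*t_*'+o(1))/\varepsilon$, so

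$$|\mathrm dq_0|=(1+o(1))\,|I_k|\,\frac{\sqrt\kappa}{V_*}\,|\mathrm ds| .$$

We integrate $|Y|^p$ for $p=1,2$ with this change of variables. The error terms in $Y$ tend to zero in $L^p(\mathrm ds)$, because $\kappa^pW\to0$. The first and last intervals contribute $O(h\sqrt\kappa)$. The sum over $k$ is a Riemann sum, and we obtain

$$\mathbb E|Y|^p=\sqrt\kappa\,\Big(\mathbb E\big[V_*^{p-1}|P\,\delta t_*|^p\big]\int_{\mathbb R}|S'|^p\,\mathrm ds+o(1)\Big).$$

Hence $(\mathbb EY)^2=O(\kappa)$ and $\operatorname{Var}Y=(K+o(1))\sqrt\kappa$. The triangle inequality for standard deviations, applied to (A.13), proves (4.1). □

### A.5. Proof of Corollary 5.1

*Proof.* Choose a smooth function $G$ with the following properties:

- $G(v)=v^2/2$ for $v\le0$ and for small positive $v$;
- $G(v)=\Gamma^{-1}(v)^2/2$ near $[\Gamma(V_1),\Gamma(V_2)]$;
- $G'>0$ on $(0,\infty)$, and $G'(v)=v$ for large $v$.

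Such a function exists because the prescribed pieces are increasing, and the first can be ended below the starting value of the second.

Set $g(v)=v/G'(v)$, with $g(0)=1$. This function is smooth and bounded between positive constants. It satisfies $G_y=G$, and $G(\Gamma(V))=G(-V)$ for $V$ near $[V_1,V_2]$. Since $\omega=V_2^2>G(-V)$, all the impacts in question are slow and have $V^+=\Gamma(V)$. Theorems 3.2 and 4.1 apply. □
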